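# Constraint Sets That Tolerate Total Asynchrony: Exact Classes and a Logarithmic Dominance Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Totally asynchronous gradient and momentum algorithms converge on diagonally dominant problems when each processor owns one scalar. We ask what happens when each processor owns a vector confined to a convex set. For smooth objectives, convergence is guaranteed exactly for the sets described by inequalities $\pm x_a\pm x_b\le e$ and bounds on single entries. For quadratic objectives, it is guaranteed exactly for the sets described by inequalities in at most two variables. Thus every planar convex set is safe for quadratics, while simplices and balls in $\mathbb R^3$ are not. We then find how much more dominance makes every convex set in $\mathbb R^d$ safe. The factor is $\Theta(\sqrt d)$ for smooth objectives and $\Theta(\log d)$ for quadratics. The logarithmic bound relies on messages arriving in order and is false otherwise.

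## I. Introduction

Parallel optimization algorithms usually give each processor a block of variables, and the block often has its own constraint. It may be a probability vector, a bounded control input, or a rate-limited trajectory. An algorithm is totally asynchronous if it converges without any bound on delays [2].

Pond, Zhao, and Hale [1] introduced a totally asynchronous generalized momentum (GM) algorithm that includes gradient descent (GD), the heavy ball method, and Nesterov's method. They assume a diagonally dominant Hessian, analyze scalar blocks, and state that the analysis carries over to vector blocks. A similar statement appears in [3, Remark 1].

A convex subset of the line is an interval, so the shape of the constraint plays no role for scalar blocks. For vector blocks it can matter, because the analysis uses the $\infty$-norm while the algorithm projects in the Euclidean norm. We therefore keep the entrywise dominance assumption and ask which constraint sets are compatible with it, and how much more dominance the other sets require. Table I gives the answers.

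| Objectives | Sets needing no extra dominance | Ratio $\mu/c$ needed to cover all convex sets in $\mathbb R^d$ |
|---|---|---|
| Smooth | Octagonal | $\Theta(\sqrt d)$ |
| Quadratic | Two variables per inequality | $\Theta(\log d)$ |

*Table I. Here $\mu$ is the dominance margin and $c$ is the strength of the coupling between processors.*

### A. Summary of Main Contributions

- We prove linear convergence on both classes of sets, with the contraction factor of [1] (Theorem 1).
- We show that every set outside these classes admits a problem on which the algorithm fails for all admissible parameters, even with bounded delays (Theorem 2).
- We show that a logarithmic margin is sufficient and necessary for quadratics on arbitrary convex sets, and that sufficiency depends on in-order delivery (Theorem 3 and Proposition 1).
- We show that the margin $\sqrt d$ given by the classical argument has the optimal order for smooth objectives (Theorem 4).

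### B. Related Work

Chazan and Miranker [4] characterized the linear iterations that converge under arbitrary delays. Nonlinear results generally use a contraction in a block-maximum norm [2], [5], [6] or monotonicity [9]. Momentum is treated in [1], [3], [7]. Blockwise dominance, as used in [8], is compatible with any convex block constraints, but it does not follow from entrywise dominance. We know of no earlier classification of the constraint sets. Theorems 1(i) and 4(i) follow the classical contraction argument and are included to complete the picture. Our counterexamples do not affect the scalar-block results of [1].

Both classes of sets are known in other fields. Octagons are used in program analysis [10], and two-variable constraints are closed under the entrywise median [11]. Related facts about projections are that isotonic regression is $\infty$-norm nonexpansive [12] and that projection onto a convex sublattice preserves order [13].

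The proof of Theorem 3 borrows truncated variation [14], jump counting [15], and the idea of nonlinear interpolation [16]. Its chaining argument is modeled on the Rademacher–Menshov inequality, and its lower bound on Menshov's example [17]. A logarithm of a similar kind appears in cyclic coordinate descent [18].

## II. Preliminaries and Problem Statements

### A. Notation

The indices $i,j$ refer to processors and $a,b$ to scalar entries. We write $\Pi_C$ for Euclidean projection onto $C$ and $|M|$ for the entrywise absolute value of a matrix. If $M$ is symmetric with absolute row sums at most $r$, then $M$ and $|M|$ have spectral norm at most $r$. The bounding box of a compact set $S$ is the smallest axis-parallel box containing it, and $w(S)$ is the vector of its side lengths. Logarithms are natural unless a base is shown.

### B. The Totally Asynchronous GM Algorithm

A network of $n$ processors minimizes $f$ over $\mathcal X\subset\mathbb R^N$. Processor $i$ owns the block $x_i\in\mathbb R^{n_i}$, and $d=\max_i n_i$. Its neighbors $\mathcal V_i$ are the other processors on whose blocks $\nabla_i f$ depends.

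**Assumption 1.** $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where each $\mathcal X_i\subset\mathbb R^{n_i}$ is nonempty, compact, and convex.

**Assumption 2.** $f\in C^2(\mathbb R^N)$, and for some $\mu,L>0$ its Hessian satisfies
$$\mu+\sum_{b\ne a}|H_{ab}(x)|\le H_{aa}(x)\le L\qquad\text{for all }a\text{ and }x .$$

We impose these bounds on all of $\mathbb R^N$ because gradients are evaluated at extrapolated points. Let $x^\star$ be the minimizer over $\mathcal X$, let $z^\star=(x^\star,x^\star)$, and define
$$G(x,y)=\Pi_{\mathcal X}\big[x+\beta(x-y)-\gamma\nabla f\big(x+\lambda(x-y)\big)\big].$$
Then $G(x^\star,x^\star)=x^\star$.

**Algorithm 1 ([1]).** Processor $i$ stores $z^i=(x^i,y^i)$, initialized arbitrarily in $\mathcal X\times\mathcal X$.

1. To compute, it sets $y^i_i\leftarrow G_i(x^i,y^i)$. It then sets $x^i_i\leftarrow G_i(y^i,x^i)$, using the new $y^i_i$, and sends $(x^i_i,y^i_i)$ to its neighbors.
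2. When a message from $j$ arrives, it overwrites $(x^i_j,y^i_j)$.

Copies of non-neighbors' blocks are never used, so in error bounds we take them to be optimal.

**Assumption 3.** Every processor computes infinitely often. On each link, all messages eventually arrive, in the order they were sent.

As in [1], an *operation cycle* ends once every processor has computed since the cycle began and each of its neighbors has received the result of such a computation. The number of cycles completed by time $k$ is $\mathrm{ops}(k)$.

We call $\gamma>0$ and $\lambda,\beta\ge0$ *admissible* if
$$\gamma L\le1,\qquad \gamma\lambda L\le\beta,\qquad \alpha:=1-\gamma\mu+2(\beta-\gamma\lambda\mu)<1 .$$
This region contains both parameter sets of [1], and $\alpha$ is the constant called $\alpha_2$ there. GD is the case $\lambda=\beta=0$.

We say that Algorithm 1 *fails* on a problem if, for every admissible choice of parameters, some execution with bounded delays satisfies Assumption 3 and does not converge.

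### C. Problem Statements

**Problem 1.** Find the sets $C$ for which Algorithm 1 converges on $C^n$ for every $n$ and every $f$ satisfying Assumption 2.

**Problem 2.** Solve Problem 1 for quadratic $f$.

**Problem 3.** Find how much diagonal dominance guarantees convergence for all convex blocks of dimension at most $d$.

## III. Convergence Analysis

This section proves the sufficiency parts of Problems 1 and 2.

**Definition 1.** A set is *TVPI* (two variables per inequality) if it is an intersection, possibly infinite, of closed half-spaces whose normals have at most two nonzero entries. It is *octagonal* if these entries can all be taken to be $\pm1$.

Boxes, order constraints $x_a\le x_{a+1}$, and rate limits $|x_{a+1}-x_a|\le e$ are octagonal. Every closed convex planar set is TVPI. The probability simplex and the Euclidean ball in $\mathbb R^d$ are not TVPI for $d\ge3$.

We first adapt the nested-set principle of [2] to Algorithm 1.

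**Lemma 1.** Let $B_0\supset B_1\supset\cdots$ be Cartesian products over the blocks that contain $x^\star$ and satisfy $G(B_q\times B_q)\subset B_{q+1}$. If all initial vectors lie in $B_0$, then $x^i(k),y^i(k)\in B_{\mathrm{ops}(k)}$ for all $i$ and $k$.

*Proof.* See Appendix A.

A projection onto a TVPI set can lengthen one side of a bounding box. The next lemma shows that it cannot lengthen the diagonal.

**Lemma 2.** (i) If $\mathcal X$ is octagonal, then $\Pi_{\mathcal X}$ is $\infty$-norm nonexpansive.

(ii) If $\mathcal X$ is TVPI, then $\|w(\Pi_{\mathcal X}S)\|_2\le\|w(S)\|_2$ for every compact $S$.

*Proof.* See Appendix B.

**Theorem 1.** Under Assumptions 1–3, the following hold for all admissible parameters.

(i) If every $\mathcal X_i$ is octagonal, then
$$\max_i\|z^i(k)-z^\star\|_\infty\le\alpha^{\mathrm{ops}(k)}\max_i\|z^i(0)-z^\star\|_\infty .$$

(ii) If every $\mathcal X_i$ is TVPI and $f$ is quadratic, then
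$$\max_i\|x^i(k)-x^\star\|_2\le\alpha^{\mathrm{ops}(k)}\|w(\mathcal X)\|_2 ,$$
and the same bound holds for $y^i(k)$.

*Proof.* See Appendix C.

## IV. Necessity of the Constraint Conditions

No set can be added to either class.

**Theorem 2.** Let $C\subset\mathbb R^d$ be nonempty, compact, and convex.

(i) If $C$ is not octagonal, then Algorithm 1 fails on $C^n$ for some $n$ and some $C^\infty$ objective satisfying Assumption 2.

(ii) If $C$ is not TVPI, then Algorithm 1 fails on $C^5$ for some quadratic objective satisfying Assumption 2.

*Proof.* See Appendix E.

In each of these examples one processor is uncoupled. Its only role is to make $L$ large, so that all admissible steps are small. Theorems 1 and 2 together solve Problems 1 and 2.

## V. Dominance Margins for Arbitrary Convex Sets

We now solve Problem 3. Let $A(x)$ be the Hessian with its diagonal blocks set to zero, and define the coupling strength
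$$c=\sup_x\max_a\sum_b|A_{ab}(x)| .$$
Adding a multiple of $\|x\|_2^2$ to $f$ raises $\mu$ and leaves $c$ unchanged. The required ratio $\mu/c$ therefore also measures how much regularization is needed.

For quadratics we track how much a trajectory oscillates. For a finite sequence $X$ in Euclidean space, let $\mathrm{TV}(X)$ be the sum of the lengths of its increments, and set
$$\mathrm{TV}_\delta(X)=\min\Big\{\mathrm{TV}(Y):\max_k\|X(k)-Y(k)\|_2\le\delta\Big\},\qquad \mathcal N(X)^2=\int_0^\infty\mathrm{TV}_\delta(X)\,d\delta .$$
An in-order link cannot increase $\mathcal N$. However, different entries of a gradient can be subject to different delays, while the projection acts on a whole block. The following lemma bounds the cost of passing between entries and blocks.

**Lemma 3.** There is an absolute constant $K_1$ such that every finite sequence $X$ in $\mathbb R^d$, with entries $X_a$, satisfies
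$$\mathcal N(X)^2\le K_1\log(2d)\sum_a\mathcal N(X_a)^2,\qquad \sum_a\mathcal N(X_a)^2\le K_1\log(2d)\,\mathcal N(X)^2 .$$

*Proof.* See Appendix F.

**Theorem 3.** (i) There is an absolute constant $K$ with the following property. Suppose Assumptions 1–3 hold, $f$ is quadratic, and the parameters are admissible with
$$K\gamma(1+2\lambda)\,c\log(2d)\le1-\alpha. \tag{1}$$
Then, for a constant $M$ independent of the execution,
$$\|z^i_i(k)-z^\star_i\|_2\le M\,(3/4)^{\mathrm{ops}(k)/(s+1)},\qquad s=\Big\lceil\frac1{1-\alpha}\log\frac{16}{(1-\alpha)^{3/2}}\Big\rceil .$$
For GD, condition (1) reads $\mu\ge Kc\log(2d)$.

(ii) For every sufficiently large $d$, Algorithm 1 fails on some quadratic problem that satisfies Assumptions 1 and 2 with $\mu\ge\frac17c\log d$.

*Proof.* See Appendix G.

The constant $K$ from our proof is large, and we have not optimized it. In-order delivery is noted in [1] as a property of Algorithm 1, and here it is essential.

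**Proposition 1.** Let $d\ge16$ be a power of $4$, and suppose processors may read earlier messages in any order, as in [4]. There is a quadratic problem satisfying Assumptions 1 and 2 with $\mu\ge(\sqrt d/2-1)c$ on which GD, with an admissible step size and bounded delays, does not converge.

*Proof.* See Appendix H.

For general smooth objectives, a margin of order $\sqrt d$ is needed even with in-order delivery.

**Theorem 4.** (i) Suppose Assumptions 1–3 hold and the parameters are admissible with $\alpha':=\alpha+\gamma(1+2\lambda)c\sqrt d<1$. Then the largest Euclidean error of a stored block is at most $(\alpha')^{\mathrm{ops}(k)}$ times its initial value. For GD, the condition reads $\mu>c\sqrt d$.

(ii) There is an absolute constant $\kappa>0$ such that, for every sufficiently large $d$, Algorithm 1 fails on some problem that satisfies Assumptions 1 and 2 with $\mu\ge\kappa c\sqrt d$.

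*Proof.* See Appendix I.

## VI. An Example on the Simplex

This example can be checked by hand. Four processors each own a probability vector in $\mathbb R^3$. Split the complete graph on four vertices into perfect matchings $E_1,E_2,E_3$, and let
$$f(x)=\frac12\|x\|_2^2+\frac34\sum_{a=1}^3\sum_{\{i,j\}\in E_a}x_{i,a}x_{j,a}.$$
Then $\mu=1/4$ and $L=1$, and every entry of $x^\star$ is $1/3$. Under GD with $\gamma=1$, a processor outputs the projection of $-\frac34\xi$ onto the simplex, where $\xi_a$ is entry $a$ of its copy of its $E_a$-neighbor. All four processors can repeat the following steps forever.

| Step | Reads $\xi$ | Outputs |
|---|---|---|
| 1 | $(0,\,2/3,\,2/3)$ | $(2/3,\,1/6,\,1/6)$ |
| 2 | $(0,\,0,\,2/3)$ | $(1/2,\,1/2,\,0)$ |
| 3 | $(2/3,\,0,\,2/3)$ | $(1/6,\,2/3,\,1/6)$ |
| 4 | $(2/3,\,0,\,0)$ | $(0,\,1/2,\,1/2)$ |
| 5 | $(2/3,\,2/3,\,0)$ | $(1/6,\,1/6,\,2/3)$ |
| 6 | $(0,\,2/3,\,0)$ | $(1/2,\,0,\,1/2)$ |

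One entry of $\xi$ changes at each step, and its new value was output two steps earlier.

If a value $2/3$ that is read is replaced by a larger one, the even outputs are unchanged and the large entry of each odd output remains at least $2/3$. The oscillation can therefore start with no messages in transit: reading $(0,1,2/3)$ in step 1 gives $(3/4,0,1/4)$, which supplies steps 2 and 3.

## VII. Conclusion

With vector blocks, the shape of the constraints decides whether diagonal dominance guarantees totally asynchronous convergence. We identified the safe sets exactly for smooth and for quadratic objectives, and found the order of the margin that covers all convex sets. The best constants in Theorems 3 and 4 remain open, as do the exact margins for particular sets such as balls.

## Appendix

We use one identity throughout. Let $\Psi(v)=Lv-\nabla f(v)$, $\theta_2=\beta-\gamma\lambda L$, and $\theta_1=1-\gamma L+\theta_2$. For admissible parameters, $\theta_1,\theta_2\ge0$ and
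$$G(x,y)=\Pi_{\mathcal X}\big[\theta_1x-\theta_2y+\gamma\Psi\big((1+\lambda)x-\lambda y\big)\big],\qquad \theta_1+\theta_2+\gamma(1+2\lambda)(L-\mu)=\alpha. \tag{2}$$
The Jacobian $LI-H$ of $\Psi$ is symmetric with absolute row sums at most $L-\mu$. So are its diagonal blocks.

### A. Proof of Lemma 1

We show by induction that all stored vectors lie in $B_q$ from the end of cycle $q$ onward. For $q=0$ this holds because computations preserve $B_0$.

Assume the claim for $q$. The first half of any later computation produces a block of $B_{q+1}\subset B_q$, and hence so does the second half. When cycle $q+1$ ends, every stored block that is used comes from such a computation. In-order delivery keeps this true afterward. ∎

### B. Proof of Lemma 2

Let $h\ge0$ be convex and differentiable with zero set $\mathcal X$. Let $T_m\xi$ minimize $\frac12\|x-\xi\|_2^2+mh(x)$. Then
$$m\nabla h(T_m\xi)=\xi-T_m\xi, \tag{3}$$
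and $T_m\xi\to\Pi_{\mathcal X}\xi$ as $m\to\infty$. In (ii) we may take $S$ finite, since $2N$ points determine $w(\Pi_{\mathcal X}S)$. It thus suffices to prove both claims for $T_m$.

**(i)** Take $h=\sum(\langle\omega,x\rangle-e)_+^2$, summed over the finitely many defining inequalities. Let $p=T_m\xi$ and $q=T_m\eta$. After exchanging them if needed, $p_a-q_a=\|p-q\|_\infty$ for some $a$. Every normal satisfies $\omega_a\langle\omega,p-q\rangle\ge0$, so $\partial_ah(p)\ge\partial_ah(q)$. Then (3) gives $p_a-q_a\le\xi_a-\eta_a$.

**(ii)** We first prove a planar inequality. Let $g:\mathbb R^2\to\mathbb R$ be convex and continuously differentiable. Let $p,q,s,t$ lie on the right, left, top, and bottom sides of an axis-parallel rectangle with side lengths $w_1,w_2$. Put $\Delta_1=\partial_1g(p)-\partial_1g(q)$ and $\Delta_2=\partial_2g(s)-\partial_2g(t)$. We claim that
$$w_1\Delta_1+w_2\Delta_2\ge0. \tag{4}$$

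If neither $\Delta_1$ nor $\Delta_2$ is negative, there is nothing to prove. By symmetry, suppose $\Delta_1<0$. By continuity, we may assume that $w_1,w_2>0$, that no point is a corner, and that $p_2\ne q_2$. After a reflection of the second coordinate, $\delta:=p_2-q_2\in(0,w_2]$.

Let $\theta=(p_1-s_1)/w_1\in(0,1)$. Convexity gives
$$g(s_1,p_2)\ge g(p)-\theta w_1\partial_1g(p),\qquad g(s_1,p_2-\theta\delta)\le g(p)+\theta\big(g(q)-g(p)\big).$$
Both points lie directly below $s$, so the slope between them is at most $\partial_2g(s)$. Hence
$$\delta\,\partial_2g(s)\ge g(p)-g(q)-w_1\partial_1g(p).$$
The same argument for $x\mapsto g(-x)$ gives
$$-\delta\,\partial_2g(t)\ge g(q)-g(p)+w_1\partial_1g(q).$$
Adding these yields $\delta\Delta_2\ge-w_1\Delta_1>0$. Since $\delta\le w_2$, this proves (4).

The case $N=1$ of the lemma is immediate. Otherwise, write $\mathcal X=\{x:(x_a,x_b)\in C_{ab}\text{ for all }a<b\}$ with closed convex planar sets $C_{ab}$, and take $h=\sum_{a<b}\operatorname{dist}^2((x_a,x_b),C_{ab})$.

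Let $w=w(S)$ and $w'=w(T_mS)$. Let $p^a,q^a\in T_mS$ maximize and minimize entry $a$. Applying (4) to each term of $h$, summing, and using (3), we get
$$0\le m\sum_aw'_a\big(\partial_ah(p^a)-\partial_ah(q^a)\big)\le\sum_aw'_a(w_a-w'_a).$$
The Cauchy–Schwarz inequality gives $\|w'\|_2\le\|w\|_2$. ∎

### C. Proof of Theorem 1

**(i)** Let $R$ be the initial error. By (2) and Lemma 2(i), the $\infty$-norm balls of radii $\alpha^qR$ about $x^\star$ satisfy the hypotheses of Lemma 1.

**(ii)** Let $B_0$ be the bounding box of $\mathcal X$, and let $B_{q+1}$ be that of $G(B_q\times B_q)$. Since $B_1\subset B_0$, these boxes are nested by induction, and they all contain $x^\star$.

For $x,y\in B_q$, the argument of the projection in (2) ranges over a set whose side lengths are at most the entries of
$$\big((\theta_1+\theta_2)I+\gamma(1+2\lambda)|LI-H|\big)\,w(B_q).$$
This matrix has spectral norm at most $\alpha$. Lemma 2(ii) gives $\|w(B_{q+1})\|_2\le\alpha\|w(B_q)\|_2$, and Lemma 1 completes the proof. ∎

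### D. Technical Lemmas

The next two lemmas reduce the counterexamples to calculations on a subspace.

Let $V$ be the linear space parallel to the affine hull of $C$. For $x^\circ\in C$, put $C_\epsilon=(C-x^\circ)/\epsilon$. The closure of $\bigcup_{\epsilon>0}C_\epsilon$ is the tangent cone at $x^\circ$.

Call a subspace $W$ a *tangent space* of $C$ if some tangent cone equals $W-\mathbb R_{\ge0}\nu$, where $\nu\perp W$ may be zero. A *circuit* of $W$ is a nonzero $\omega\perp W$ whose support $S$ is minimal under inclusion. Circuits span $W^\perp$. By minimality, restricting $W$ to the entries in $S$ gives the whole hyperplane $\sum_{a\in S}\omega_ax_a=0$.

**Lemma 4.** $C$ is an intersection of closed half-spaces whose normals are circuits of tangent spaces of $C$.

*Proof.* The space $V$ is the tangent space at a relative interior point, and its circuits describe the affine hull.

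A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique [19, Theorem 18.8]. Apply this within the affine hull. Each such half-space has boundary $x^\circ+W$, where $W$ is a tangent space of codimension one in $V$. Some circuit $\omega$ of $W$ is not orthogonal to $V$. Then $\omega$ or $-\omega$ defines the same half-space within the affine hull. ∎

Fix a tangent space $W$, and let $F$ on $(\mathbb R^d)^n$ satisfy Assumption 2 with at least one pair of neighbors. Suppose that for each $j\in\mathcal V_i$, the restriction of $\nabla_iF$ to $V^n$ depends on $x_j$ only through one entry $a(i,j)$, which is not identically zero on $V$. We call that entry the *port* of the link.

An *input* to processor $i$ is a list of port values, one for each neighbor. The *response* is the minimizer of $F$ over $x_i\in W$ with the ports held at those values.

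**Definition 2.** A *pattern* consists of inputs $\xi^i(\ell)$, periodic in $\ell\in\mathbb Z$, whose responses $b^i(\ell)$ have the following property. For each $j\in\mathcal V_i$, with $a=a(i,j)$, the condition
$$\xi^i_j(\ell+1)\text{ lies strictly between }b^j_a(\ell-1)\text{ and }b^j_a(\ell) \tag{5}$$
holds for at least one $\ell$, and it holds whenever $\xi^i_j(\ell+1)\ne\xi^i_j(\ell)$.

**Lemma 5.** If $F$ has a pattern, then for suitable $\epsilon,K',L>0$, Algorithm 1 fails on $C^{n+1}$ for
$$f(x)=\epsilon^2F\Big(\frac{x_1-x^\circ}\epsilon,\dots,\frac{x_n-x^\circ}\epsilon\Big)-\epsilon K'\sum_{i\le n}\langle\nu,x_i\rangle+\frac L2\|x_{n+1}\|_2^2 .$$
This $f$ satisfies Assumption 2 with the same $\mu$ and $c$ as $F$.

*Proof.* After rescaling, the first $n$ processors run Algorithm 1 on $C_\epsilon^n$ with objective $F-K'\sum_i\langle\nu,x_i\rangle$.

*Responses over $C_\epsilon$.* For large $K'$, each of the finitely many responses also minimizes this objective over the cone $W-\mathbb R_{\ge0}\nu$. Indeed, the block gradient there is orthogonal to $W$ and has nonnegative inner product with $-\nu$. As $\epsilon\downarrow0$, the sets $C_\epsilon$ increase to a dense subset of the cone. By strong convexity, the minimizers over $C_\epsilon$ tend to the responses. Fix $\epsilon$ so small that the required instances of (5) hold for these minimizers, which we now denote by $b^i(\ell)$.

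*Small steps.* Let $L_0$ bound the diagonal of $\nabla^2F$, and take $L\ge2L_0$. Every valid margin $\mu$ is at most $L_0$. Admissibility gives $\gamma\lambda L\le\beta<\gamma\mu(\frac12+\lambda)$, so $\lambda\le\frac12$ and $\beta\le\gamma L_0\le\frac12$. The constants in $O(\cdot)$ below do not depend on $L$ or on the parameters.

List the values produced by successive half-computations of processor $i$ as $u_1,u_2,\dots$, starting from $u_{-1}=u_0$. The gradients are bounded, so
$$\|u_{t+1}-u_t\|_2\le\tfrac12\|u_t-u_{t-1}\|_2+O(\gamma).$$
Thus every step has length $O(\gamma)$.

Suppose the ports of both stored copies are within $O(\gamma)$ of $\xi^i(\ell)$, and let $\phi$ be the block objective for that input. Then $u_{t+1}=\Pi_{C_\epsilon}[u_t-\gamma\nabla\phi(u_t)+O(\gamma^2)]$, so
$$\|u_{t+1}-b^i(\ell)\|_2\le(1-\gamma\mu)\|u_t-b^i(\ell)\|_2+O(\gamma^2).$$
After a fixed number $m=m(\gamma)$ of computations, the processor is within $O(\gamma)$ of $b^i(\ell)$.

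*The execution.* Start with $x^i_i=y^i_i=b^i(0)$. Let $x^i_j=y^i_j$ be a point of $C_\epsilon$ with port value $\xi^i_j(1)$. Such a point exists by (5), periodicity, and convexity.

In phase $\ell=1,2,\dots$, every processor computes $m$ times with no deliveries. Processor $j$ then moves from near $b^j(\ell-1)$ to near $b^j(\ell)$ in steps of length $O(\gamma)$. Take $L$ large, so that $\gamma\le1/L$ is small. On each link where (5) holds, some message from this phase has both port values within two step lengths of $\xi^i_j(\ell+1)$. Deliver the pending messages on that link in order, up to and including that one. This provides the inputs for phase $\ell+1$.

Each link delivers a message from the current phase at least once per period, so delays are bounded. By (5), some $b^j$ is nonconstant, so the iterates do not converge. ∎

In Appendix E we use functions $F$ that satisfy Assumption 2 only with $\mu=0$. Each block objective will be strongly convex, on $W$, in the entries it involves. If we add $\frac\mu2\|x\|_2^2$ and let $\mu\downarrow0$, those entries of the responses converge. The strict conditions (5) therefore persist for small $\mu>0$, and Lemma 5 applies.

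### E. Proof of Theorem 2

**(ii)** By Lemma 4, some tangent space has a circuit $\omega$ whose support $S$ has at least three elements. Relabel so that $1,2,3\in S$. Put $t_{i,a}=\omega_ax_{i,a}$ and $\theta=1/|S|$, and choose $r$ with $1<1/r<1+\theta$. With four processors and the matchings of Section VI, let
$$F=\frac12\sum_i\sum_{a\in S}t_{i,a}^2+r\sum_{a=1}^3\sum_{\{i,j\}\in E_a}t_{i,a}t_{j,a}.$$
Its Hessian is diagonally dominant because $r<1$.

Let $\sigma(\ell)=1$ for $\ell=0,1,2$, and extend it by $\sigma(\ell+3)=-\sigma(\ell)$. On each link in $E_a$, use the input $t_{j,a}=-\sigma(\ell-2a)/r$. The only constraint on these entries of a response is $\sum_{a\in S}t_{i,a}=0$. Since $\sum_{a=1}^3\sigma(\ell-2a)=(-1)^\ell$, the response has
$$t_{i,a}=\sigma(\ell-2a)-(-1)^\ell\theta,\qquad a=1,2,3 .$$
For $\ell-2a=0,1,2$, these values are $1-\theta$, $1+\theta$, and $1-\theta$. The input then changes to $1/r$, which lies strictly between the last two. The opposite change is symmetric. This is a pattern, and Lemma 5 applies.

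**(i)** By Lemma 4 and the preceding construction, we may assume that some circuit has exactly two nonzero entries, of different magnitudes. Each block then has an entry $t$ and another entry $t'$, taken with a suitable sign, such that $t'=\Lambda t$ on $W$ with $\Lambda>1$. The entry $t$ takes all real values on $W$. We name each processor by its entry $t$.

The construction is a feedback loop. A chain of processors amplifies a signal, and the amplified signal selects which of many processors at the start of the chain is pushed.

Fix $\rho\in(\Lambda^{2/3},\Lambda)$. Fix an even $C^\infty$ function $\eta$ supported in $(-\frac12,\frac12)^3$ with $\eta(0)=1$. For integers $R$ and $J\ge2$ chosen below, and for $p\in\{1,\dots,R\}^3$, set $\eta_p(s)=\eta(s-p)-\eta(s+p)$. The processors are $u_p$, then $v_0,\dots,v_{J-1}$, then $s_1,s_2,s_3$. With $k_j=R^3\Lambda^{-2j}$, let
$$\begin{aligned}F={}&\frac{K_0}2\big(\|u\|_2^2+\|s\|_2^2\big)-\sum_p\eta_p(s)\sin u_p+\frac12\sum_p(u_p-v_0)^2\\&+\sum_{j=1}^{J-1}\frac{k_j}2(v_j-v_{j-1}')^2+\frac{k_J}6\sum_{l=1}^3(s_l-v_{J-1}')^2 .\end{aligned}$$
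The functions $\eta_p$ have disjoint supports. Hence some $K_0$, depending only on $\eta$, makes the first two terms diagonally dominant in $(u,s)$ with margin $1$. Each remaining square is diagonally dominant with margin $0$. Every link has a single port.

Let $u^*>0$ minimize $\frac{K_0+1}2u^2-\sin u$. Put $A_j=\rho^ju^*/4$ and $R=\lfloor A_J\rfloor$. Assign the *amplitude* $2A_0$ to each $u_p$, $A_j$ to $v_j$, and $A_J$ to each $s_l$. For even $\ell$, use the following inputs. In each case the response exceeds the processor's amplitude.

- Processor $u_p$ reads $s=p$ and $v_0=0$. Its response is $u^*>2A_0$.
- Processor $v_0$ reads $u_p=2A_0$ for all $p$, and $v_1=A_1$. The derivative of its block objective at $A_0$ is $-R^3A_0\rho/\Lambda<0$.
- Processor $v_j$, for $j\ge1$, reads $v'_{j-1}=\Lambda A_{j-1}$, and it reads $A_{j+1}$ from its successor or successors. The derivative at $A_j$ is $-k_jA_{j-1}(\Lambda-\rho)^2/\Lambda<0$.
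- Processor $s_l$ reads $v'_{J-1}=\Lambda A_{J-1}$ and zero from all others. The derivative at $A_J$ is $A_{J-1}\big(K_0\rho-k_J(\Lambda-\rho)/3\big)$. This is negative for large $J$, because $k_J$ grows like $(\rho^3/\Lambda^2)^J$.

For odd $\ell$, negate all inputs. Since $F$ is even, the responses are negated too. Each input is bounded in magnitude by the sender's amplitude, multiplied by $\Lambda$ if the port is $t'$. Thus (5) holds for every $\ell$, and Lemma 5 applies. ∎

### F. Proof of Lemma 3

We first record three properties of $\mathcal N$.

- **(N1)** $\mathcal N$ is a seminorm that vanishes on constant sequences. Indeed, $\mathcal N^2$ is convex, even, and homogeneous of degree two.
- **(N2)** If $\tau$ is nondecreasing, then $\mathcal N(X\circ\tau)\le\mathcal N(X)$. This follows by composing each approximant with $\tau$.
- **(N3)** For all $k,k'$, we have $\frac14\|X(k)-X(k')\|_2^2\le\mathcal N(X)^2\le\mathrm{TV}(X)\max_t\|X(t)\|_2$. The lower bound uses $\mathrm{TV}_\delta(X)\ge\|X(k)-X(k')\|_2-2\delta$. The upper bound uses the approximants $X$ and $0$.

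Let $n_\delta(X)$ be the largest number of time intervals with disjoint interiors over which $X$ has an increment longer than $\delta$. Let $J(X)=\int_0^\infty\delta\,n_\delta(X)\,d\delta$.

Define $X^\delta$ to start at $X(0)$, hold its value until $X$ is more than $\delta$ away, jump to the current value of $X$, and repeat. This sequence stays within $\delta$ of $X$ and has at most $n_{\max(\delta,\eta)}(X)$ jumps longer than $\eta$. Hence
$$\mathrm{TV}_\delta(X)\le\delta n_\delta(X)+\int_\delta^\infty n_\eta(X)\,d\eta.$$
Also, $\mathrm{TV}_{\delta/3}(X)\ge\delta n_\delta(X)/3$. Integrating both bounds gives
$$J(X)/9\le\mathcal N(X)^2\le2J(X). \tag{6}$$

*First inequality.* If $\|\Delta\|_2>\delta$, then
$$\delta^2\le\sum_a\min(|\Delta_a|,\delta)^2=\sum_a\int_0^\delta2\eta\,\mathbf 1\{|\Delta_a|>\eta\}\,d\eta .$$
The range $\eta\le\delta/\sqrt{2d}$ contributes at most $\delta^2/2$. Summing over the intervals counted by $n_\delta(X)$ gives
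$$\frac{\delta^2}2n_\delta(X)\le\sum_a\int_{\delta/\sqrt{2d}}^\delta2\eta\,n_\eta(X_a)\,d\eta .$$
Dividing by $\delta$ and integrating gives $J(X)\le2\log(2d)\sum_aJ(X_a)$. Now apply (6).

*Second inequality.* For $p\in\mathbb Z$, let $Y^p=X^{2^p}-X^{2^{p+1}}$ and $e_p=4^pn_{2^p}(X)$. Then $X=X(0)+\sum_pY^p$, with finitely many nonzero terms. Since $n_\delta$ is nonincreasing in $\delta$, we have $\sum_pe_p\le\frac83J(X)$.

The sequence $Y^p$ starts at zero, has norm at most $3\cdot2^p$, and changes value at most $2n_{2^p}(X)$ times. Let $y^{p,t}$ be its value after the $t$-th change. Then
$$\sum_t\|y^{p,t}\|_2^2\le18e_p,\qquad\sum_t\|y^{p,t}\|_1\le6\sqrt d\,2^{-p}e_p .$$

Let $Q=\lceil\log_2(2\sqrt d)\rceil$. Fix a residue class $\mathcal R$ modulo $Q$, and put $Z=\sum_{p\in\mathcal R}Y^p$. Given $\eta>0$, choose $p\in\mathcal R$ with $12\cdot2^{p-Q}\le\eta<12\cdot2^p$. Approximate $Z_a$ by dropping the terms with index below $p$, and by zeroing the values of $Y^p_a$ of magnitude at most $\eta/2$. Each operation causes an error of at most $\eta/2$. Therefore
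$$\mathrm{TV}_\eta(Z_a)\le2\sum_t|y^{p,t}_a|\,\mathbf 1\{|y^{p,t}_a|>\eta/2\}+2\sum_{q\in\mathcal R,\ q>p}\ \sum_t|y^{q,t}_a| .$$
An index $q$ appears in the last sum only when $\eta<12\cdot2^{q-Q}$. Integrating over $\eta$ and summing over $a$ gives
$$\sum_a\mathcal N(Z_a)^2\le\sum_{p\in\mathcal R}\sum_t\Big(4\|y^{p,t}\|_2^2+24\cdot2^{p-Q}\|y^{p,t}\|_1\Big)\le144\sum_{p\in\mathcal R}e_p .$$
By (N1) and the Cauchy–Schwarz inequality over the $Q$ residue classes,
$$\sum_a\mathcal N(X_a)^2\le144\,Q\sum_pe_p\le384\,Q\,J(X).$$
Since $Q\le3\log(2d)$, the result follows from (6). ∎

### G. Proof of Theorem 3

**(i)** Write $z_i(k)=z^i_i(k)\in\mathbb R^{2n_i}$, and for $k\le T$ define
$$\mathcal E(k,T)^2=\sum_i\mathcal N\big(z_i|_{[k,T]}\big)^2 .$$
By (N2), removing the time steps at which a processor is idle does not change its term.

*Step 1: one processor.* Let $A_i$ be the rows of $A$ belonging to processor $i$. A computation has the form $z_i\leftarrow\Phi(z_i,\zeta)$, where
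$$\zeta=\Big(A_i\big((1+\lambda)x^i-\lambda y^i\big),\ A_i\big((1+\lambda)y^i-\lambda x^i\big)\Big)$$
involves only copies of other blocks. Let $\|(x,y)\|_*=\max(\|x\|_2,\|y\|_2)$. Applying (2) to both halves of the computation gives
$$\|\Phi(z,\zeta)-\Phi(\tilde z,\tilde\zeta)\|_*\le\alpha\|z-\tilde z\|_*+2\gamma\|\zeta-\tilde\zeta\|_2 . \tag{7}$$

Index the processor's computations in a window $[k',T]$ as $z(t+1)=\Phi(z(t),\zeta(t))$. Let $\bar z$ follow the same recursion, starting from the fixed point of $\Phi(\cdot,\zeta(0))$. Put $\Gamma=2\sqrt2\gamma/(1-\alpha)$.

Let $\tilde\zeta$ be within $\delta$ of $\zeta$, and define $\tilde z$ from $\tilde\zeta$ as $\bar z$ was defined from $\zeta$. By (7), $\|\bar z(t)-\tilde z(t)\|_2\le\Gamma\delta$ for all $t$. Since $\tilde z(1)=\tilde z(0)$, applying (7) to consecutive steps and summing gives $\mathrm{TV}(\tilde z)\le\Gamma\,\mathrm{TV}(\tilde\zeta)$. Thus $\mathrm{TV}_{\Gamma\delta}(\bar z)\le\Gamma\,\mathrm{TV}_\delta(\zeta)$, and so
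$$\mathcal N(\bar z)\le\Gamma\,\mathcal N(\zeta). \tag{8}$$
Also by (7), $\|z(t)-\bar z(t)\|_2\le\sqrt2\,\alpha^t\|z(1)-z(0)\|_2/(1-\alpha)$. Then (N3) gives, for each $m\ge0$,
$$\mathcal N\big((z-\bar z)|_{t\ge m}\big)\le2\alpha^m(1-\alpha)^{-3/2}\|z(1)-z(0)\|_2 . \tag{9}$$

*Step 2: the network.* Suppose all copies used in $[k',T]$ were computed in $[k,T]$. By in-order delivery, the copies of $z_j$ used by processor $i$ form a sequence $z_j\circ\tau$ with $\tau$ nondecreasing.

Consider the values of $\mathcal N$ on the scalar entries of all the sequences $\zeta_i$. By (N1) and (N2), they are bounded entrywise by the matrix
$$|A|\otimes\begin{pmatrix}1+\lambda&\lambda\\\lambda&1+\lambda\end{pmatrix}$$
applied to the values of $\mathcal N$ on the scalar entries of the sequences $z_j|_{[k,T]}$. This matrix has spectral norm at most $(1+2\lambda)c$. Using (8) and both parts of Lemma 3, in dimension at most $2d$, we obtain
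$$\Big(\sum_i\mathcal N(\bar z_i)^2\Big)^{1/2}\le\Gamma(1+2\lambda)\,c\,K_1\log(4d)\,\mathcal E(k,T)\le\tfrac12\,\mathcal E(k,T). \tag{10}$$
The last inequality follows from (1) with $K=12K_1$.

*Step 3: convergence.* Take $k=k'=0$. The initial copies are arbitrary, so each sequence of copies now differs from some $z_j\circ\tau$ by a sequence with at most one jump, of bounded size. This adds a constant to the right side of (10). The right side of (9) is also bounded, by compactness. Hence
$$\mathcal E(0,T)\le\tfrac12\mathcal E(0,T)+M_0,$$
where $M_0$ is independent of $T$ and of the execution. Thus $\mathcal E(0,T)\le2M_0$.

By (6), $n_\delta(z_i|_{[0,T]})$ is then bounded in $T$ for each $\delta>0$. Each $z_i$ is therefore Cauchy. By Assumption 3, the limit $(x,y)$ satisfies $y=G(x,y)$ and $x=G(y,x)$. Identity (2), used in the Euclidean norm, forces $x=y=x^\star$.

*Step 4: the rate.* Let $k$, $k'$, and $k''$ be the ends of cycles $q$, $q+1$, and $q+1+s$, and let $T\ge k''$. Then (10) applies, and each processor computes at least $s$ times in $[k',k'']$. By (9), (10), and (N3),
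$$\mathcal E(k'',T)\le\Big(\tfrac12+4\alpha^s(1-\alpha)^{-3/2}\Big)\mathcal E(k,T)\le\tfrac34\,\mathcal E(k,T).$$
Finally, (N3) gives $\|z_i(k)-z_i^\star\|_2\le2\sup_T\mathcal E(k,T)$ for every $k$. This proves the stated bound.

**(ii)** Let $m=\lfloor d/2\rfloor$ and
$$u(k)=\frac1{m\sin\big(\pi(k+\frac12)/m\big)},\qquad U_{ab}=u(a-b),\qquad 0\le a,b<m .$$
The matrix $U$ is orthogonal. Its rows have unit norm because $\sum_{k=0}^{m-1}\csc^2(x+k\pi/m)=m^2\csc^2(mx)$. Distinct rows are orthogonal because $\csc x\csc y=(\cot x-\cot y)/\sin(y-x)$, and the cotangent sums cancel over a period.

Let $W=\{(v,Uv):v\in\mathbb R^m\}$, with a zero entry appended if $d$ is odd. Let $C$ be the unit ball of $W$, so that $W$ is a tangent space of $C$.

Put $\sigma(k)=\operatorname{sign}u(k)$, $g_a(\ell)=\sigma(\ell-a)$, and $\chi(k)=\sum_{j=0}^{m-1}u(j)\sigma(j+k)$. The identities $u(k+m)=-u(k)$ and $u(-k)=-u(k-1)$ give
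$$(Ug(\ell))_a=\chi(\ell-a),\qquad (U^Tg(\ell))_a=-\chi(\ell-a+1).$$
We have $\chi(0)\ge\frac1\pi\log m$. Since $0<u(0),u(1)\le1$, we also have $\chi(0)>\chi(-1)>\chi(-2)\ge\chi(0)-4$.

The projection of $(g,g)$ onto $W$ is $\frac12(g+U^Tg,\ g+Ug)$. The entry $g_a$ changes from $-1$ to $1$ at $\ell=a$. At the two preceding phases, entry $a$ of the projection takes the values

- $-\frac12(1+\chi(-1))$ and $-\frac12(1+\chi(0))$ in the first half;
- $\frac12(\chi(-2)-1)$ and $\frac12(\chi(-1)-1)$ in the second half.

For each of the $2m$ entries $b$, let $e_b$ be the midpoint of its pair. Then $|e_b|\ge(\chi(0)-5)/2$.

Split the complete bipartite graph with $2m$ vertices on each side into $2m$ perfect matchings $E_b$, and let
$$F=\frac12\|x\|_2^2-\sum_b\frac1{e_b}\sum_{\{i,j\}\in E_b}x_{i,b}x_{j,b}.$$
On each link in $E_b$, let the input be $e_b$ times entry $b$ of $(g(\ell),g(\ell))$. The responses are the projections computed above. Condition (5) holds at each change from $-1$ to $1$ by the choice of $e_b$, and at the opposite changes by symmetry. Lemma 5 therefore applies.

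Here $c\le2/(\chi(0)-5)$ and $\mu=1-c$. Thus $\mu/c\ge(\chi(0)-7)/2\ge\frac17\log d$ for large $d$. ∎

### H. Proof of Proposition 1

Let $U$ be the $d\times d$ Kronecker power of $\frac12\mathbf 1\mathbf 1^T-I_4$. It is symmetric and orthogonal, has entries $\pm d^{-1/2}$, and fixes the all-ones vector $\mathbf 1$. The orthogonal projector $P=(I+U)/2$ has all absolute row sums equal to one number, which we call $1/r$, and $1/r\ge\sqrt d/2$.

Split the complete bipartite graph with $d$ vertices on each side into perfect matchings $E_a$, and let
$$f=\frac12\|x\|_2^2+r\sum_a\sum_{\{i,j\}\in E_a}x_{i,a}x_{j,a}.$$
Then $c=r$, $\mu=1-r$, and $L=1$. Let each $\mathcal X_i$ be a large ball in the range of $P$. With $\gamma=1$, a processor that reads $\xi$ outputs $-rP\xi$, provided this vector lies in the ball.

We follow the idea of [4]. Suppose each processor has sent a batch of messages in which every entry $a$ takes both values $m_a\pm h$. Two synchronous rounds started from $\mathbf 1$ produce such a batch, with $h=(r+r^2)/2$.

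Different entries are read from different neighbors, so a processor can read any vertex of $m+[-h,h]^d$. By reading the $2d$ vertices given by the sign patterns of the rows of $\pm P$, it produces a new batch with center $-rPm$ and the same $h$. The centers stay bounded, so this can be repeated forever inside a fixed ball. The delays are bounded, and the iterates do not converge. ∎

### I. Proof of Theorem 4

**(i)** Separating the diagonal blocks of the Hessian gives
$$\|\Psi_i(v)-\Psi_i(\tilde v)\|_2\le(L-\mu)\|v_i-\tilde v_i\|_2+c\sqrt d\,\|v-\tilde v\|_\infty .$$
By (2), Lemma 1 applies to products of Euclidean balls whose radii shrink by the factor $\alpha'$.

**(ii)** Let $W$ be the line spanned by $(\sqrt{d-1},1,\dots,1)$, and let $C$ be its unit ball. The first entry determines a point of $V=W$, so it serves as the port of every link.

Let $n\ge\max(d,8)$ be a power of two, and let $(\sigma_{ij})$ be an $n\times n$ Hadamard matrix. Fix an odd $C^\infty$ function $\eta$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ on $[\frac34,\infty)$. With $r=5/\sqrt{d-1}$, define
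$$p_i(x)=\frac1n\sum_{j\ne i}\sigma_{ij}\sin x_{j,1},\qquad F=\frac12\|x\|_2^2-r\sum_i\eta(p_i)\sum_{b\ge2}\sin x_{i,b}.$$

By orthogonality, $\sum_i\big(\frac1n\sum_j\sigma_{ij}\sin x_{j,1}\big)^2\le1$. At any point, therefore, at most $16$ indices have $|p_i|>\frac12$, and only these contribute to the Hessian of the double sum. Each contributes $O(1)$ to the absolute row sum of an entry $x_{i,b}$ with $b\ge2$, and $O(d/n)=O(1)$ to that of an entry $x_{j,1}$. Hence $c=O(r)$ and $\mu=1-O(r)$, with absolute constants.

Give processor $i$ the inputs $x_{j,1}=(-1)^\ell\sigma_{ij}\pi/2$. Then $\eta(p_i)=(-1)^\ell$. For $j\ne i$, orthogonality gives $|p_j|\le3/n$ whatever $x_i$ is, so $\eta(p_j)=0$.

At $x_i=t(\sqrt{d-1},1,\dots,1)$, the block objective is thus $(d-1)\big(t^2-(-1)^\ell r\sin t\big)$, up to a constant. For $r\le1$, its minimizer satisfies $(-1)^\ell t>r/3$. The port of the response therefore alternates in sign, with magnitude above $5/3>\pi/2$. Condition (5) holds for every $\ell$, and Lemma 5 completes the proof. ∎
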